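# The Price of One-Pass Likelihoods: Separating Masked Diffusion from Any-Order Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Making attention causal in the decoding order lets a diffusion language model evaluate its trajectory likelihood in one pass. We prove, with no complexity assumptions, that this costs expressive power which no adaptive choice of order recovers. We construct a distribution on $L$ tokens all of whose conditionals are computed exactly by a **two-layer** masked diffusion model of width $O(\log^2L)$. Every depth-$D$ any-order model, under every deterministic adaptive unmasking rule, is at total variation distance $1-o(1)$ from it unless its width is $L^{\Omega(1/D^2)}$. We also show that few-pass likelihood estimation is impossible in general. For a two-layer policy, every depth-$D$, width-$w$ estimator that packs a trajectory into $N$ passes errs by $\Omega(1)$ nats per token unless $Nw\ge L^{\Omega(1/D^2)}$. Finally, at fixed depth, the worst-case cost of order causality in per-token training loss lies between two inverse polynomials in the width, up to logarithmic factors.

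## 1 Introduction

Masked diffusion models (MDMs) fill in a sequence with a bidirectional transformer. Policy-gradient training needs the probability of each token at the moment it was decoded. All hidden states change after every step, so the direct computation takes one pass per step.

Wang et al. (2025) propose two remedies. Their d2-StepMerge estimator keeps the model and approximates the likelihood with $N$ passes. Their d2-AnyOrder estimator is exact in one pass, but requires an any-order model (AO-dLLM), in which decoded tokens see only earlier ones and masks do not see each other. They find that LLaDA does not tolerate this restriction, and identify a stronger general-purpose AO-dLLM as the next goal. MDMs and AO-dLLMs have equivalent training objectives, so one might hope that retraining removes the difference.

Here we show that it cannot do so in general. The main obstacle is the freedom to choose the order. Known lower bounds for causal transformers present the input in an unfavorable order, which an any-order model can avoid. An adaptive rule can even use its choice of positions to record intermediate computations. We address both problems by building a distribution that looks the same in every order, and by proving a lower bound in which cached states may be arbitrary functions of the past.

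There are three main results. (1) Two bidirectional layers represent a distribution that small AO-dLLMs cannot approximate under any deterministic unmasking rule (Theorem 4.1). (2) At constant depth and subpolynomial width, evaluating the step conditionals of a two-layer MDM can require polynomially many passes, whatever attention masks and weights the estimator uses (Theorem 4.2). (3) At constant depth and polylogarithmic width, the training losses of the two model classes can differ by $L/\mathrm{polylog}\,L$, and a general conversion shows that this is the right form (Theorems 4.3 and 4.4).

## 2 Background

### 2.1 Masked Diffusion Language Models

Sequences have length $L$ over a vocabulary $V$. We use a finite-precision transformer model like that of Chen et al. (2024), with the rounding made explicit.

Each position carries an integer vector, its *state*. The initial state is a function of the position and its token, which may be a mask. A start token with constant states is visible to all positions. An attention head has affine query, key and value maps, the last integer-valued. At position $i$ it returns

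$$\frac{\sum_j\kappa_{ij}\,\mathrm{value}_j}{\sum_j\kappa_{ij}},\qquad \kappa_{ij}=\big\lfloor\exp\langle \mathrm{query}_i,\mathrm{key}_j\rangle\big\rfloor, \tag{1}$$

where $j$ ranges over the positions visible to $i$, and $0/0=0$. A constant shift of the scores sets how many digits the rounding keeps. A layer applies an arbitrary function to the old state and the head outputs. The predicted distribution is a function of the final state.

The *depth* is the number of layers. The *width* is at most $w$ if $w$ bits suffice to encode each of the following:

- a state;
- the numerators and denominators in (1) for all heads of one layer at one position, summed over any subset of the visible positions.

For $H$ heads of dimension $d$ and $b$-bit numbers, $w=O(Hd(b+\log L))$. In an **MDM**, all positions see each other.

### 2.2 Any-order Autoregressive Models

In an **AO-dLLM**, a decoded token sees itself and the tokens decoded before it. As in Wang et al. (2025), ties within a step are broken from left to right. A mask sees itself and the decoded tokens. We also let the initial state of a decoded token depend on its *rank* in the decoding order, and that of a mask on the number of decoded tokens. Ordinary autoregressive transformers are a special case, at the cost of one copying layer.

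An *unmasking rule* is any function from the decoding history to a nonempty set of masked positions. Those positions are then sampled independently from the model's predictions. Examples are fixed orders and rules that rank or threshold the maximum probability, margin or entropy of the predictions. We place no computational limit on the rule. Under such a rule each sequence has a single trajectory, whose likelihood is the sequence likelihood (Turok et al., 2026).

For data $x$ and a uniformly random permutation $\sigma$, the training loss of either kind of model is

$$\mathcal L=\mathbb E_{x,\sigma}\sum_{t=1}^{L}-\ln p_\theta\big(x_{\sigma(t)}\mid x_{\sigma(<t)}\big).$$

For an MDM this equals the usual negative evidence lower bound (Hoogeboom et al., 2022; Ou et al., 2025).

### 2.3 Trajectory Likelihood Estimators

Let an MDM $\pi$ decode one token per step in a fixed order, and list the tokens in that order as $x_1,\dots,x_L$.

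**Definition 2.1.** An *$N$-pass estimator* is a transformer on at most $NL$ positions, each initialized from at most one token $x_i$. Its weights and attention masks may differ between positions and layers. The layout and masks may depend on the order, but not on token values. For each $0\le t<L$, a designated position outputs a distribution $\hat\pi_t$ on $V$, and no path in the computation graph leads from $x_{t+1},\dots,x_L$ to that output. Its *error* is

$$\Delta=\mathbb E_{x\sim\pi}\sum_{t=0}^{L-1}\ln\frac{\pi(x_{t+1}\mid x_{\le t})}{\hat\pi_t(x_{t+1})}.$$

Thus $\Delta$ is the bias of the estimated log-likelihood. It is the fixed-order analogue of the divergence $D_N$ of Wang et al. The definition covers StepMerge with $N$ segments, d2-AnyOrder with its $2L$ positions, exact evaluation with $N=L$, and separately trained networks using any of these layouts.

## 3 Method

### 3.1 A Distribution with No Favorable Order

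Fix a depth $D\ge1$. Let $k=D+2$, and let $K\ge16k^4$ be a power of two. Set

$$p=K^6,\qquad \Gamma=\mathbb F_p^{\,k},\qquad q=|\Gamma|,\qquad U=\Gamma^{k+1},\qquad V=U\times\Gamma,\qquad \ell=K^{6k^2+2}.$$

The field $\mathbb F_p$ has characteristic two, and $|V|\le\ell^2$.

**Addresses.** For $1\le r\le k$ and a tuple $y=(y_0,y_1,\dots)$ of at least $r$ elements of $\Gamma$, define

$$a_r(y)=(\text{the first $r$ coordinates of }y_0,\ y_1,\dots,y_{r-1}).$$

There are $n_r=p^rq^{r-1}$ such addresses, and $a_r$ maps a uniform tuple to a uniform address. Note that $n_{r+1}=pq\,n_r$ and $\ell=K^2n_k$. For $u=(u^0,\dots,u^k)\in U$, let $\alpha(u)\in\mathbb F_p$ be the first coordinate of $u^0$.

**The function $F$.** Given a list of elements of $U$, append their sum, which we call the *closing element*. With sums running over the extended list, define tables $T_r$ and values $y_r$ by

$$T_r(a)=\sum_{u:\,a_r(u)=a}u^k,\qquad y_0=\sum_u\alpha(u)\,u^k,\qquad y_r=T_r\big(a_r(y_0,\dots,y_{r-1})\big).$$

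The value of $F$ on the list is $y_k$.

**The distribution $P$.** Let $P$ be uniform on the sequences $((u_i,v_i))_{i\le\ell}\in V^\ell$ with

$$\sum_iu_i=0,\qquad \sum_iv_i=F(u_1,\dots,u_{\ell-1}).$$

When $\sum_iu_i=0$, deleting any $u_i$ and appending the closing element restores the same multiset. Hence $P$ is invariant under permutations of the positions. Any $\ell-1$ tokens are independent and uniform, and in terms of them the remaining token equals

$$\Big(\sum u_i,\ \ F\big((u_i)\big)+\sum v_i\Big). \tag{2}$$

In every order, the newest token randomizes $y_0$, the preceding $Kn_1$ tokens randomize $T_1$, the $Kn_2$ tokens before those randomize $T_2$, and so on. Each table is therefore mostly settled before the pointer into it is known.

### 3.2 Computing the Conditionals with Two Layers

A bidirectional model can assign one position to each candidate path $(y_0,\dots,y_{k-1})$ and test all candidates at once.

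**Proposition 3.1.** *There are two-layer MDMs of width $O(\log^2L)$, with an absolute implied constant, that do the following.*

*(a) For any $s\ge1$ and $L=s\ell$, output the exact conditional law under $P^{\otimes s}$ of every masked token, given any set of decoded tokens.*

*(b) For $L=\ell$, predict at every mask a token $(u,v)$ with $u$ uniform and $v=F(\text{the decoded }u_i)$. We call this policy $\pi_F$.*

The model in (a) samples $P$ exactly in two steps, by decoding any $\ell-1$ positions and then the last.

## 4 Theoretical Analysis

The parameters in Theorems 4.1–4.3 are those of Section 3.1. All proofs are in Appendix A.

**Theorem 4.1 (Separation in every order).** *Let $L=\ell$, so that $K=L^{1/(6(D+2)^2+2)}$. Let $Q$ be the law generated by an AO-dLLM of depth at most $D$ and width at most $K$, under any unmasking rule. Then*

$$\mathrm{TV}(P,Q)\ge1-K^{-1/8}.$$

So at any constant depth, matching two bidirectional layers requires polynomial width. Taking $K$ to be a sufficiently large polynomial in $k$ shows that polylogarithmic width requires depth $\Omega(\sqrt{\log L/\log\log L})$. For this $P$ the depth bound is nearly exact, since $D+3$ any-order layers of width $O(\log^2L)$ suffice (Appendix A.1).

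**Theorem 4.2 (Few passes do not suffice).** *Let $L=\ell$ and fix any decoding order. Every $N$-pass estimator for $\pi_F$ of depth at most $D$ and width $w$, with $Nw\le K$, has*

$$\Delta\ge\tfrac18L\ln K.$$

The next two theorems concern the training loss.

**Theorem 4.3 (Loss gap).** *Let the data follow $P^{\otimes s}$, with $L=s\ell$, and let $\mathcal L_{\rm MDM}$ be the loss of the model in Proposition 3.1(a). Every AO-dLLM of depth at most $D$ and width at most $K$ has*

$$\mathcal L_{\rm AO}\ \ge\ \mathcal L_{\rm MDM}+\frac{L\ln K}{128\,K^{6k^2+2}}.$$

**Theorem 4.4 (Conversion).** *Take any data distribution, any MDM of depth $D_0$ and width $w_0\ge\log_2(L|V|)$, and any integer $1\le N\le L$. Some AO-dLLM of depth $2D_0+2$ and width $O(N^2w_0)$ has*

$$\mathcal L_{\rm AO}\ \le\ \mathcal L_{\rm MDM}+(D_0+2)\lceil L/N\rceil\ln|V|.$$

Consider two-layer MDMs of width $O(\log^2L)$ over polynomial vocabularies, and AO-dLLMs of fixed depth $D\ge6$ and width $w$. In the range where both theorems apply, the worst-case excess loss per token lies between $w^{-O(D^2)}$ and $O(w^{-1/2}\log^2L)$. In particular, an AO-dLLM can have vanishing excess loss per token on $P$ while its samples, under every unmasking rule, are at distance $1-o(1)$ from $P$.

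All three lower bounds come from one communication game. There are $s$ lists of independent uniform elements of $U$. Each list is cut into groups $0,\dots,k$ of prescribed sizes, where group $0$ is nonempty and group $r\ge1$ has at least $Kn_r$ elements. Let $z_r$ denote the contents of group $r$ in all lists. Larger $r$ corresponds to older tokens.

- For $1\le r\le k$, a *cache* $C_r$ is an arbitrary function of $z_{\ge r}$. For $r<k$ it has $sK^3n_r$ bits. The size of $C_k$ is unrestricted.
- A *reader* knows $z_0$. In each of $k-1$ rounds it receives $sK^3$ bits from every cache. Each message is a function of that cache, $z_0$, and all messages of earlier rounds.
- The reader then outputs distributions $R_1,\dots,R_s$ on $\Gamma$.

**Lemma 4.5 (Cache game).** *Every such protocol satisfies*

$$\mathbb E\ \frac1s\sum_{c=1}^sR_c\big(F(\text{list }c)\big)\le K^{-1/4}.$$

## 5 Related Work, Discussion, and Conclusion

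**Any-order models.** Order-causal attention goes back to XLNet (Yang et al., 2019) and underlies recent cache-friendly diffusion models (Sahoo et al., 2025; Arriola & Kuleshov, 2026). Xue et al. (2025) ask how encoder and decoder implementations of masked diffusion differ. They observe a perplexity gap and count the conditionals each must learn. Theorems 4.3 and 4.4 bound the part of such a gap that can be due to expressivity. Svete & Sabharwal (2025) and Jiang et al. (2025) study the power of parallel denoising steps, whereas our causal models may use all $L$ steps.

**Lower bounds for causal transformers.** The closest work is by Chen et al. (2024). For a prompt in a fixed order, they show that depth-$D$ decoders need width $L^{2^{-4D}}$ on a composition task that encoders solve in depth $O(\log D)$. Theorem 4.1 lets the causal model choose its order adaptively, rules out even weak approximation, reduces the encoder to two layers, and has an inverse polynomial exponent. Ewer et al. (2024) give an exact-realization separation over real-valued tokens, and a quantitative separation that rests on a conjecture.

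**Origins of the techniques.** Our pointer structure and round-by-round induction adapt the sequential composition task and indistinguishable decompositions of Chen et al. We replace their rectangles by conditional resampling, in the spirit of dependent random choice (Fox & Sudakov, 2011). Geometric epochs and advice games come from dynamic data structures (Fredman & Saks, 1989; Pătraşcu, 2010). A linear check paired with a nonlinear one is a standard way to build Latin hypercubes (see Krotov & Potapov, 2009). Enumerating candidates across positions and counting with a start token appear in Pfau et al. (2024) and Weiss et al. (2021), respectively. Theorem 4.4 combines StepMerge with background rebuilding (Overmars, 1983).

**Limitations and Future Work.** The results are worst-case and asymptotic. The lengths involved are far beyond practical ones, and the vocabulary grows polynomially with $L$. The generated sequence contains no additional scratch tokens.

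For a randomized unmasking rule, Theorem 4.1 applies to each fixing of the rule's coins. It does not bound the mixture over those coins, and it does not cover rules that inspect sampled candidate values before choosing positions. Theorem 4.2 does not cover layouts that depend on token values, or Monte Carlo estimators that score only a sample of the steps. We do not claim that the exponent $1/D^2$ is optimal.

**Conclusion.** MDMs and AO-dLLMs share an objective, but at comparable size they represent different distributions. Extra width can make the difference small in perplexity. In general, neither retraining nor a better deterministic decoding rule removes it from the sample distribution.

## A Theoretical Results

### A.1 Proof of Proposition 3.1

**Lookups.** Give every position a query string and a key string in $\{\pm1\}^b$, and use their inner product minus $b$ as the score. The weight in (1) is then $1$ for equal strings and $0$ otherwise. Give the start token the zero key, so that its weight is always $1$. Let its value be zero except for one extra coordinate, which equals $1$ only there.

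If $n$ positions match, the head returns $1/(n+1)$ together with the sum of their values divided by $n+1$. So the count and the sum are recovered exactly. We call this a *lookup*. Summing bit vectors and reducing modulo two gives sums in $\Gamma$ and $U$. Below, all strings include the index of the length-$\ell$ block, and first-layer keys include a flag that excludes masks.

**First layer.** Every position looks up the number of decoded tokens in its block and their sums $\sum u$, $\sum v$ and $\sum\alpha(u)u^k$. These give the closing element and $y_0$.

Label $q^k\le\ell$ positions of each block by the tuples $\lambda=(\lambda_0,\dots,\lambda_{k-1})\in\Gamma^k$. With $k$ more heads in the same layer, position $\lambda$ sums $u^k$ over the decoded tokens with $a_r(u)=a_r(\lambda)$, for each $r$. After adding the contribution of the closing element, it knows every $T_r(a_r(\lambda))$. It marks itself if $\lambda_0=y_0$ and $\lambda_r=T_r(a_r(\lambda))$ for $1\le r<k$. By induction on $r$, the only marked label is $(y_0,\dots,y_{k-1})$, and that position knows $F$.

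**Second layer.** Every position looks up $F$ from the marked one. For (a), a mask outputs the point mass (2) if its block has $\ell-1$ decoded tokens, and the uniform law otherwise. For (b), it outputs the uniform law on $U\times\{F\}$. Each of these laws is a rounded softmax of logits that are affine in the state: use minus the Hamming distance on the prescribed bits.

The states and head sums have $O(k\log q+\log L)=O(\log L)$ coordinates of $O(\log L)$ bits each. All position-wise maps have circuits of size $\mathrm{polylog}\,L$. ∎

In an AO-dLLM, a mask can instead obtain $y_0,\dots,y_k$ by $k+1=D+3$ successive layers of lookups. This proves the remark after Theorem 4.1.

### A.2 Proof of Lemma 4.5

The proof replaces the groups, from newest to oldest, by many variants. The variants of group $r$ are indistinguishable to the reader for $r-1$ rounds, yet they spread the pointer $y_r$ almost uniformly.

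Entropies are in nats, and $\delta(\mu)$ denotes the total variation distance of $\mu$ from uniform. Put $M=Kq$. By Cauchy–Schwarz, the empirical law of $M$ independent samples from a law on $\Gamma$ is at expected distance at most

$$\tfrac12\sqrt{q/M}=\frac{1}{2\sqrt K} \tag{3}$$

from that law.

**Step 1: Contributions of the groups.** For $r\ge1$, let the *summary* $S_r$ record, for each list, the contribution of the groups $\ge r$ to $\sum u$, to $\sum\alpha(u)u^k$, and to the tables $T_1,\dots,T_{r-1}$. This is

$$k+2+\sum_{1\le j<r}n_j\le(k+3)\,n_r/p$$

elements of $\Gamma$ per list. Since $(k+3)\log_2q\le K^2$, the summary has at most $sn_r/K^2$ bits.

The pair $(S_r,z_{<r})$ determines the closing element and $y_{<r}=(y_0,\dots,y_{r-1})$ in every list. Let $B_r(c,a)$ be the contribution of group $r$ to $T_r(a)$ in list $c$. Then in list $c$,

$$y_r=B_r\big(c,a_r(y_{<r})\big)+\text{an offset determined by }(S_r,z_{<r},z_{>r}). \tag{4}$$

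Given the addresses of the elements of group $r$, the entries of $B_r$ that receive at least one element are independent and uniform. An entry is missed with probability at most $e^{-K}$. As $e^{-K}\ln q\le K^{-2}$,

$$H(B_r)\ge sn_r(\ln q-K^{-2}). \tag{5}$$

**Step 2: The invariant.** *Stage $r$*, for $1\le r\le k$, is a joint law of $z_{\ge r}$ and tuples of variants $Z_j=(z_j^1,\dots,z_j^M)$ for $0\le j<r$. A *selection* $e=(e_0,\dots,e_{r-1})\in[M]^r$ defines the input

$$z(e)=(z_0^{e_0},\dots,z_{r-1}^{e_{r-1}},z_{\ge r}).$$

Let $\rho_{r,c}$ be the empirical law, over all selections, of $y_{<r}\in\Gamma^r$ in list $c$. We construct the stages so that:

1. For each $e$, the input $z(e)$ has the original law.
2. If $r\ge2$, the messages of the first $r-2$ rounds on $z(e)$ do not depend on $e_{r-1}$.
3. $I(z_{\ge r};Z_{<r})\le sn_r/K^2$.
4. $\mathbb E\operatorname{avg}_c\delta(\rho_{r,c})\le r/\sqrt K$.

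For stage 1, take $M$ independent copies of $z_0$, independent of $z_{\ge1}$. Only property 4 needs proof. In one list, fix every element except one element $u$ of group $0$, and let $h$ be the sum of the fixed elements. The closing element is $h+u$, so in characteristic two

$$y_0=\text{constant}+\alpha(h)\,u^k+\alpha(u)\,h^k.$$

Since $u^k$ is independent of $\alpha(u)$, this is uniform unless $\alpha(h)=0$, which has probability $1/p$. By convexity, the law of $y_0$ given $z_{\ge1}$ has expected distance at most $1/p$ from uniform. Adding (3) gives property 4.

**Step 3: A short record.** Assume stage $r$ has been constructed. Let $W$ consist of the following functions of $(z_{\ge r},Z_{<r})$.

- The summary $S_r$, which has at most $sn_r/K^2$ bits.
- The caches $C_j$ for $1\le j<r$, on all selections. Cache $C_j$ depends on $e$ only through $e_j,\dots,e_{r-1}$. Since $M/(pq)=K^{-5}$, these caches take at most
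$$\sum_{1\le j<r}M^{r-j}sK^3n_j\le2sn_r/K^2\quad\text{bits}.$$
- The messages sent by $C_r,\dots,C_k$ in the first $r-1$ rounds, on all selections. There are none if $r=1$. For $r\ge2$, each is a function of $z_{\ge r}$, $z_0^{e_0}$ and the messages of the first $r-2$ rounds. By property 2 it does not depend on $e_{r-1}$. These messages therefore take at most
$$M^{r-1}k^2sK^3=sn_r\,k^2K^{2-5r}\le sn_r/K^2\quad\text{bits}.$$

Set $Y=(Z_{<r},W)$. By induction over rounds, $Y$ determines all messages of the first $r-1$ rounds on every selection. It also determines $y_{<r}$ on every selection. Property 3 gives

$$J:=I(z_{\ge r};Y)\le I(z_{\ge r};Z_{<r})+H(W)\le5sn_r/K^2. \tag{6}$$

Let $\mu_{c,a}$ be the conditional law of $B_r(c,a)$ given $(z_{>r},Y)$. Since $z_r$ and $z_{>r}$ are independent,

$$I(B_r;z_{>r},Y)\le I(z_r;Y\mid z_{>r})\le J.$$

Subadditivity of entropy, with (5) and (6), now yields

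$$\sum_{c,a}\mathbb E\,\mathrm{KL}(\mu_{c,a}\,\|\,\mathrm{uniform})\le sn_r\ln q-H(B_r)+J\le6sn_r/K^2.$$

By the inequalities of Pinsker and Jensen,

$$\mathbb E\operatorname{avg}_{c,a}\delta(\mu_{c,a})\le2/K. \tag{7}$$

**Step 4: Resampling.** Suppose $r<k$. Given $(z_{>r},Y)$, draw $z_r^1,\dots,z_r^M$ independently from the conditional law of $z_r$. We verify the four properties for stage $r+1$.

Each triple $(z_r^i,z_{>r},Y)$ has the law of $(z_r,z_{>r},Y)$, which gives property 1. It also follows that every variant almost surely produces the same record $W$. Hence the first $r-1$ rounds do not depend on $i$, which is property 2.

For property 3, conditional independence gives

$$\begin{aligned}I(z_{>r};Z_r\mid Y)&=H(Z_r\mid Y)-M\,H(z_r\mid z_{>r},Y)\\&\le M\big(H(z_r)-H(z_r\mid z_{>r},Y)\big)=M\,I(z_r;Y\mid z_{>r}).\end{aligned}$$

Adding $I(z_{>r};Y)$ and using the chain rule,

$$I(z_{>r};Z_{\le r})\le MJ\le5K^{-5}\,sn_{r+1}/K^2\le sn_{r+1}/K^2.$$

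For property 4, let $\nu_{c,a}$ be the empirical law of $B_r(c,a)$ over the $M$ variants. By (3) and (7),

$$\mathbb E\operatorname{avg}_{c,a}\delta(\nu_{c,a})\le\frac2K+\frac1{2\sqrt K}\le\frac1{\sqrt K}.$$

For a fixed $e\in[M]^r$, neither $y_{<r}$ nor the offset in (4) depends on the variant $i$. So under $\rho_{r+1,c}$, the marginal of $y_{<r}$ is $\rho_{r,c}$, and the conditional law of $y_r$ given $y_{<r}=y$ is a mixture of translates of $\nu_{c,a_r(y)}$. Take this conditional law to be uniform when $y$ does not occur. In either case its distance from uniform is at most $\delta(\nu_{c,a_r(y)})$. Replacing first the marginal and then the conditional law by uniform ones gives

$$\delta(\rho_{r+1,c})\le\delta(\rho_{r,c})+\operatorname{avg}_a\delta(\nu_{c,a}).$$

This proves property 4.

**Step 5: The output.** Apply Step 3 at stage $k$. There $z_{>k}$ is empty, and $Y$ determines all $k-1$ rounds. So for each selection and each list $c$, it determines $R_c$, the address $a=a_k(y_{<k})$, and the offset in (4). Therefore

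$$\mathbb E\big[R_c(y_k)\mid Y\big]\le1/q+\delta(\mu_{c,a}).$$

The average of $\delta(\mu_{c,a})$ over selections is at most $\delta(\rho_{k,c})+\operatorname{avg}_a\delta(\mu_{c,a})$. By properties 1 and 4 and by (7), the expectation in the lemma is at most

$$\frac1q+\frac k{\sqrt K}+\frac2K\le\frac{k+1}{\sqrt K}\le K^{-1/4}.\qquad∎$$

### A.3 Proof of Theorem 4.1

**Simulating a transformer.** This paragraph is used in all three lower bounds. A *node* is a position together with a layer in $\{0,\dots,D\}$. Suppose the relevant nodes are divided into classes $0,\dots,k$, and every state in class $r\ge1$ is a function of $z_{\ge r}$. Let $C_r$ store those states.

The reader uses one preliminary round to collect its starting data, and then one round per layer. For each class-0 node in that layer, every cache sends its share of the numerators and denominators in (1), which costs $w$ bits. This message is allowed, because the node's query is determined by $z_0$ and earlier messages. The reader adds the terms from the start token and from class 0, and computes the new state. The simulation uses at most $D+1=k-1$ rounds.

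**Removing the order.** Given $x\in V^L$, run the unmasking rule while revealing the values of $x$. Let $\tilde x_t=(u_t,v_t)$ be the token of rank $t$. Its position is a function of $\tilde x_{<t}$, so $x\mapsto\tilde x$ is a bijection of $V^L$. This map only rearranges the entries of each sequence, so it preserves the support of $P$, and hence $P$ itself. In the new coordinates,

$$Q(\tilde x)=\prod_tQ_t(\tilde x_t\mid\tilde x_{<t}),$$

where $Q_t$ is the prediction used for rank $t$.

**The last token.** Draw $\tilde x\sim P$ and condition on $v_1,\dots,v_{L-1}$. The elements $u_1,\dots,u_{L-1}$ remain independent and uniform. Let group $0$ be rank $L-1$. For $1\le r<k$, let group $r$ be the $Kn_r$ ranks preceding group $r-1$. Let group $k$ be all earlier ranks, of which there are at least $Kn_k$.

Class $r$ consists of the nodes of group $r$, and class $0$ also contains the last mask. Order causality makes every state in class $r\ge1$ a function of $z_{\ge r}$.

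Add to $C_1$ the positions of ranks $L-1$ and $L$, and a flag saying whether they are decoded in the same step. If they are, also add the final mask state that defines $Q_L$. These data are functions of $\tilde x_{\le L-2}$, occupy at most $K^2$ bits, and are sent in the preliminary round.

For $r<k$, cache $C_r$ has at most $kK^2n_r+K^2\le K^3n_r$ bits. Later messages have at most $2K$ bits. The reader thus computes $Q_L$ within the limits of the game with $s=1$. It outputs the law of $v+\sum_{t<L}v_t$ for $(u,v)\sim Q_L$. By (2) and Lemma 4.5,

$$\mathbb E_P\,Q_L(\tilde x_L\mid\tilde x_{<L})\le K^{-1/4}.$$

**Total variation.** Each prefix $\xi\in V^{L-1}$ has a unique completion $\xi^*$ under $P$. By Cauchy–Schwarz,

$$1-\mathrm{TV}(P,Q)\le\sum_{\tilde x}\sqrt{P(\tilde x)Q(\tilde x)}=\sum_\xi\sqrt{Q(\xi)}\,\sqrt{P(\xi)\,Q_L(\xi^*\mid\xi)}\le K^{-1/8}.\qquad∎$$

### A.4 Proof of Theorem 4.2

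Under $\pi_F$, the $u_t$ are independent and uniform, and $v_{t+1}=F(u_1,\dots,u_t)$. *Stamp* each node of the estimator with the largest $i$ such that $x_i$ has a path to it, or with $0$ if there is none. A node is computed only from nodes whose stamps are no larger than its own. There are at most $kNL$ nodes.

**Most times have few recent nodes.** Consider $t$ with $K\sum_{r=1}^kn_r<t<L$. The lower limit is at most $2L/K$. Let group $0$ be $\{t\}$. For $1\le r<k$, let group $r$ be the $Kn_r$ indices preceding group $r-1$, and let group $k$ be all earlier indices. Class $r$ consists of the nodes stamped in group $r$, with stamp $0$ assigned to class $k$.

Put $\Lambda=4k^2N$. Call $t$ *good* if, for every $0\le r<k$, class $r$ has at most $\Lambda\cdot|\text{group }r|$ nodes. A given node lies in class $r$ for at most $|\text{group }r|$ values of $t$. By Markov's inequality, each $r$ excludes at most $kNL/\Lambda=L/(4k)$ times. So at least $L-1-2L/K-L/4\ge L/2$ times are good.

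**Good times are hard.** Fix a good $t$ and use the simulation of Appendix A.3. Add $v_t$, which is a function of $z_{\ge1}$, to $C_1$. In the preliminary round the reader receives:

- the value $v_t$;
- the previous-layer state of each class-0 node, when that state has an older stamp;
- the state defining $\hat\pi_t$, if it has an older stamp.

We have $\Lambda w\le4k^2K\le K^2/4$ and $\log_2q\le K^2$. Hence all caches and messages fit the game with $s=1$, and Lemma 4.5 gives

$$\mathbb E\,\hat\pi_t(U\times\{v_{t+1}\})\le K^{-1/4}.$$

The true conditional gives this set probability one. By data processing and Jensen's inequality,

$$\mathbb E\,\mathrm{KL}\big(\pi_F(\cdot\mid x_{\le t})\,\|\,\hat\pi_t\big)\ge\tfrac14\ln K.$$

The error $\Delta$ is the sum of these nonnegative divergences over all $t$, so $\Delta\ge\frac18L\ln K$. ∎

### A.5 Proof of Theorem 4.3

The MDM's loss is the entropy of the data. The excess loss of the AO-dLLM is therefore a sum over steps. The step with $m$ masks contributes the expected average, over those masks, of the KL divergence between the true conditional and the prediction. We show that this is at least $\frac1{32}\ln K$ whenever $\lceil s/4\rceil\le m\le\lceil s/2\rceil$. There are at least $s/4$ such $m$, which proves the theorem.

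**Good masks.** Put $n_0=1$. Going backward from the newest decoded token, cut the ranks into windows $0,\dots,k$. Window $r<k$ has $4Kn_rs$ ranks, and window $k$ has the rest, at least $4Kn_ks$. Call a mask *good* if its length-$\ell$ block contains no other mask and has at least $Kn_r$ tokens in window $r$, for every $r$.

Fix a masked rank. The other $\ell-1$ positions of its block occupy a uniformly random subset of the other $L-1$ ranks. One of them is masked with probability at most $(m-1)/s<1/2$. Their number in window $r$ is hypergeometric, with mean at least $2Kn_r$ and variance at most the mean. By Chebyshev's inequality it is below $Kn_r$ with probability at most $2/(Kn_r)$. These probabilities sum to at most $4/K\le1/4$.

So the number $g$ of good masks has $\mathbb Eg\ge m/4$, and therefore

$$\mathbb E\big[g\,\mathbf 1\{g\ge m/8\}\big]\ge m/8. \tag{8}$$

**Reduction.** Fix an order with $g\ge m/8$, so that $s\le32g$. Condition on all tokens outside the good blocks, and on the $v$-components of the decoded tokens inside them. The decoded $u$-components of the good blocks form an instance of the game with $g$ lists, whose groups are given by the windows.

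Let class $r$ contain all nodes of window $r$, and add the good masks to class $0$. For $1\le r<k$, cache $C_r$ has at most

$$4Kn_rs\cdot kK\le128k\,K^2n_rg\le gK^3n_r$$

bits. Each message has at most $(4Ks+g)K\le129K^2g\le gK^3$ bits.

By (2) and Lemma 4.5, the good masks assign the correct token expected average probability at most $K^{-1/4}$. Their true conditionals are point masses, so by Jensen's inequality their expected average divergence is at least $\frac14\ln K$. Multiplying by $g/m$ and applying (8) gives $\frac1{32}\ln K$. ∎

### A.6 Proof of Theorem 4.4

The newly decoded tokens will run the MDM on slightly outdated copies of the sequence.

Let $m=\lceil L/N\rceil$, and partition the positions into $m$ *bins* of size at most $N$. Fix an offset $o\in\{0,\dots,m-1\}$. For $j\ge0$, *window* $j$ consists of ranks $o+jm+1,\dots,o+(j+1)m$. *Snapshot* $j$ is the sequence with only the first $o+jm$ decoded tokens revealed.

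**Construction.** We maintain the following invariant for $0\le d\le D_0$. After layer $2d+1$, the $i$-th token of window $j+d$ stores the layer-$d$ states of bin $i$ in the MDM's run on snapshot $j$.

For $d=0$, the token uses $N$ lookups to retrieve the token and rank at each position of its bin. It treats a position as masked if nothing is found or the rank exceeds $o+jm$.

Assume the invariant for some $d<D_0$. In layer $2d+2$, the $i$-th token of window $j+d+1$ copies the states stored by the $i$-th token of window $j+d$. It also keeps its own stored states.

In layer $2d+3$, it uses one head for each original head and each pair $(a,b)\in[N]^2$. This head takes its query from the $a$-th copied state, and its keys and values from the $b$-th stored state of each token in window $j+d$. That window is entirely visible. Other windows and empty places in bins get weight zero when a large multiple of a lookup score is added to the original score.

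As in Appendix A.1, a start token of weight one lets the layer recover each numerator and denominator. Summing over $b$ and adding the term of the original start token gives exactly the original attention output. Applying the MDM's position-wise map restores the invariant.

In layer $2D_0+2$, a mask finds the largest $j$ for which window $j+D_0$ is complete. It looks up the final state of its own position in snapshot $j$ and outputs the MDM's prediction. If there is no such $j$, it outputs the uniform law. States take $O(Nw_0)$ bits and head sums take $O(N^2w_0)$ bits.

**Loss.** Let $\beta_t\ge0$ be the MDM's expected loss at a uniformly random masked position when $t$ uniformly random positions are revealed. Then $\mathcal L_{\rm MDM}=\sum_{t<L}\beta_t$.

Given a snapshot, the position of any fixed later rank is uniform among the snapshot's masks. A step that uses snapshot $j$ thus has expected loss $\beta_{o+jm}$. Each snapshot serves at most $m$ steps, and at most $(D_0+2)m$ steps use the uniform law. Hence

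$$\mathcal L_{\rm AO}\le(D_0+2)\,m\ln|V|+m\sum_{j:\,o+jm<L}\beta_{o+jm}.$$

The average of the last term over $o$ is $\mathcal L_{\rm MDM}$, so some offset attains the stated bound. ∎
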